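# Uniqueness of the optimal mixture of two conducting materials in a small contrast regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the first Dirichlet eigenvalue of a mixture of two conductors in prescribed proportions. The relaxed problem is not convex, however small the contrast. We prove that in a smooth planar domain its minimizer is nevertheless unique, for all proportions, once the contrast is below a threshold depending only on the domain. The only exceptions are the annuli, in which symmetry breaks at every small contrast. Outside discs and annuli, the first order optimality condition itself has a single solution. The same results hold in every dimension when the mean curvature of the boundary is nonzero almost everywhere.

## 1 Introduction

Let two materials with conductivities $1$ and $\beta=1+\varepsilon$ fill a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$, the second one occupying a set $B$. The ground state energy $\lambda(B)$ is the least eigenvalue of
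$$-\operatorname{div}\big((1+\varepsilon\chi_B)\nabla u\big)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
One wishes to minimize it under the constraint $|B|=m$. Minimizing sequences may oscillate, so $B$ has to be replaced by a local proportion $\theta$ (Murat and Tartar [18], Cox and Lipton [12]).

Most of what is known concerns the ball, where a radial optimal set exists [2, 11]. Conca, Laurain and Mahadevan [10] showed by a first order expansion in $\varepsilon$ that it need not be a ball. Laurain [16] then identified it for small $\varepsilon$ and $N=2,3$. Mazari, Nadin and Privat [17] obtained small contrast results in the ball for a weighted variant. For general domains, Casado-Díaz proved regularity of the optimal flux [5]. He also showed that a smooth simply connected domain with connected boundary admits an optimal set only if it is a ball [6].

Conca, Dambrine, Mahadevan and Quintero [9] expanded $\lambda(B)$ to second order, uniformly in $B$, and relaxed the truncated functional. They derived its optimality condition and computed designs by gradient descent. Now the Hessian found in [9] is negative on a space of infinite dimension for every $\varepsilon>0$, and the exact eigenvalue shares this defect (see Section 2.1). This raises a question. *At small contrast, and uniformly in $m$, is a design satisfying the optimality condition optimal, and is there only one?*

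We answer this question for the exact eigenvalue. The answer is yes in every domain satisfying condition (H) below, other than balls and spherical shells. In a ball the minimizer is still unique. In a shell it is not: for every small $\varepsilon$ there is an interval of volumes for which no minimizer is radial. We know of no earlier uniqueness theorem for this problem in general domains. We make no assumption on the limiting interface, which is a level set of the gradient of the first eigenfunction of $-\Delta$. As $m$ varies, this interface does become singular and does reach $\partial\Omega$.

In Section 2 we state the results and write the optimality condition as a degenerate elliptic equation. Section 3 contains uniform estimates for this equation. In Section 4, which is the main step, we show that its linearization tends to the Laplacian in the norm resolvent sense unless $\Omega$ is radial. Uniqueness follows in Section 5. Balls and shells are treated in Section 6, and two geometric lemmas are proved in the Appendix.

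## 2 The relaxed problem and its stationary points

Throughout, $\Omega$ is bounded and connected, with outer normal $\nu$, and we assume:

**(H)** *$\partial\Omega$ is $C^\infty$. If $N\ge3$, the mean curvature $H=\operatorname{div}_{\partial\Omega}\nu$ is nonzero almost everywhere on $\partial\Omega$.*

Every real analytic boundary satisfies (H). We take $0<\varepsilon\le1$ and set $c=\varepsilon/\beta$. The $L^2(\Omega)$ norm is $\|\cdot\|$, and $G$ is the inverse of the Dirichlet Laplacian. The first eigenpair of $-\Delta$ is $(\lambda_0,u_0)$, with $u_0>0$ and $\|u_0\|=1$. The other normalized eigenpairs are $(\lambda^k,u^k)$, $k\ge1$. We write
$$p_0=\nabla u_0,\qquad g=|p_0|^2,\qquad f_0=\lambda_0u_0 .$$
The function $g$ is analytic and nonconstant in $\Omega$, so its level sets are negligible. By Hopf's lemma, $g>0$ on $\partial\Omega$.

### 2.1 Optimality conditions and main results

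Let $\mathcal U=L^\infty(\Omega;[0,1])$ and $\mathcal U_m=\{\theta\in\mathcal U:\int_\Omega\theta=m\}$, for $0<m<|\Omega|$. The relaxed functional is
$$\lambda_\varepsilon(\theta)=\min_{u\in H^1_0(\Omega),\ \|u\|=1}\int_\Omega a(\theta)|\nabla u|^2,\qquad a(\theta)=\frac1{1-c\theta}.$$
It is weak-$*$ lower semicontinuous, and $\Lambda_\varepsilon(m):=\min_{\mathcal U_m}\lambda_\varepsilon=\inf_{|B|=m}\lambda(B)$; see [12, 5].

Let $u$ be the positive normalized eigenfunction, $\lambda=\lambda_\varepsilon(\theta)$, and $\sigma=a(\theta)\nabla u$ the flux. The Rayleigh principle, the spectral gap and Moser's estimate give, uniformly in $\theta$,
$$\lambda_0\le\lambda\le\beta\lambda_0,\qquad \|u-u_0\|^2\le C\varepsilon,\qquad \|u\|_\infty\le C. \tag{2.1}$$
Since $\lambda$ is simple and $a'=ca^2$,
$$\lambda_\varepsilon'(\theta)\varphi=c\int_\Omega|\sigma|^2\varphi. \tag{2.2}$$
The first order condition in $\mathcal U_m$ is therefore that, for some $\mu\ge0$,
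$$\theta=1\ \text{ a.e. on }\{|\sigma|<\mu\},\qquad\theta=0\ \text{ a.e. on }\{|\sigma|>\mu\}. \tag{2.3}$$
We then call $\theta$ *stationary*, with *multiplier* $\mu$.

**Theorem 2.1.** *Suppose that $\Omega$ is neither a ball nor a spherical shell. There is $\varepsilon_0(\Omega)>0$ such that, for all $\varepsilon<\varepsilon_0$ and all $m\in(0,|\Omega|)$, the set $\mathcal U_m$ contains exactly one stationary design. This design is the unique minimizer. Moreover $\Lambda_\varepsilon$ is strictly convex.*

In particular there is no other local minimizer, and the optimal design has all the symmetries of $\Omega$.

**Theorem 2.2.** *Let $\Omega$ be a ball or a spherical shell. There is $\varepsilon_0(\Omega)>0$ such that the following holds for all $\varepsilon<\varepsilon_0$.*

*(i) In a ball, the minimizer in $\mathcal U_m$ is unique for every $m$.*

*(ii) In a shell, there is a nonempty open interval of values of $m$ for which no minimizer is radial. For these $m$ there is a continuum of minimizers.*

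The threshold in Theorem 2.1 comes from a compactness argument and is not explicit. Domains with corners are not covered.

Convexity cannot give these results. At a constant $\theta$, the Hessian of $\lambda_\varepsilon$ is $2c^2a(\theta)^3Q$, where
$$Q(\varphi)=\int_\Omega\varphi^2g-\sum_{k\ge1}\frac{\big(\int_\Omega\varphi\nabla u_0\cdot\nabla u^k\big)^2}{\lambda^k-\lambda_0}.$$
The Hessian in [9] is $2\varepsilon Q$. Take $\varphi=h'(u_0)$ with $h(0)=0$, $\int\varphi=0$ and $h(u_0)=\sum_{k\ge1}h_ku^k\neq0$. Then $Q(\varphi)=-\sum\lambda_0\lambda^kh_k^2/(\lambda^k-\lambda_0)<0$.

### 2.2 A degenerate equation for the state

For a function $\gamma$ on $[0,\infty)$, set $\sigma_\gamma(\xi)=\gamma(|\xi|)\xi/|\xi|$. As is classical [18, 5], when $\mu>0$ condition (2.3) gives $\sigma=\sigma_{\gamma^\mu}(\nabla u)$, where
$$\gamma^\mu(r)=\beta r\ \text{ on }[0,\mu/\beta],\qquad\gamma^\mu(r)=\mu\ \text{ on }[\mu/\beta,\mu],\qquad\gamma^\mu(r)=r\ \text{ on }[\mu,\infty).$$
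Hence $u$ and $\mu$ determine $\theta$, and
$$-\operatorname{div}\sigma_{\gamma^\mu}(\nabla u)=\lambda u. \tag{2.4}$$
Although $\gamma^\mu$ is close to the identity, its derivative vanishes on an interval. For the linearized equation, the mixed region is a perfect insulator in the direction of $\nabla u$. This is the difficulty.

**Definition 2.3.** A *smooth law* with contrast $\varepsilon$ and threshold $\bar r>0$ is a function $\gamma\in C^\infty([0,\infty))$, linear near $0$, such that:

- $r\le\gamma(r)\le\beta r$, $\ \inf\gamma'>0$ and $\gamma'\le\beta$;
- $\gamma'(r)\ge1$ whenever $|r-\bar r|\ge\varepsilon\bar r$;
- $\gamma'$ is nonincreasing on $[0,\bar r]$ and nondecreasing on $[\bar r,\infty)$.

Extend $\gamma^\mu$ as an odd function, and let $\varrho_\kappa$ be an even mollifier supported in $[-\kappa,\kappa]$. For small $\kappa$,
$$\gamma^\mu_\kappa(r)=(1-\kappa)(\gamma^\mu*\varrho_\kappa)(r)+\kappa r \tag{2.5}$$
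is a smooth law whose threshold is the midpoint of $[\mu/\beta,\mu]$. Moreover $\sup|\gamma^\mu_\kappa-\gamma^\mu|=O(\kappa)$.

For a smooth law, let $T_\gamma f\in H^1_0(\Omega)$ be the solution of $-\operatorname{div}\sigma_\gamma(\nabla u)=f$. The map $T_\gamma:L^2\to H_0^1$ is continuous and the comparison principle holds. If $f\in C_c^\infty(\Omega)$, then $u=T_\gamma f\in C^\infty(\overline\Omega)$ [15]. In that case we write $p=\nabla u$, $\sigma=\sigma_\gamma(p)$ and
$$A=D\sigma_\gamma(p)=\frac{\gamma(|p|)}{|p|}(I-\Pi)+\gamma'(|p|)\,\Pi,$$
where $\Pi$ is the orthogonal projection onto $p$. Differentiating the equation gives
$$\partial_j\sigma=A\nabla p_j,\qquad-\operatorname{div}(A\nabla p_j)=\partial_jf. \tag{2.6}$$
Finally we set
$$Z_j=A^{1/2}\nabla p_j,\qquad Z^2=\sum_j|Z_j|^2,\qquad\mathcal N(w)^2=\int_\Omega A\nabla w\cdot\nabla w+w^2 .$$
Note that $|D\sigma|^2\le2Z^2$.

## 3 Uniform estimates for the state

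The first estimate is a uniform version of the Lipschitz regularity in [5].

**Lemma 3.1.** *For every smooth law and every $f\in L^\infty(\Omega)$, $\ \|\nabla T_\gamma f\|_\infty\le C(\Omega)(\|f\|_\infty+\bar r)$.*

**Proof.** By approximation we may take $f\in C_c^\infty(\Omega)$. Let $x_0\in\partial\Omega$. Put the origin at the centre of an exterior ball of fixed radius $R$ tangent at $x_0$, and let $R'=R+\operatorname{diam}\Omega$. The function
$$U(x)=\int_R^{|x|}\gamma^{-1}\Big(\|f\|_\infty\frac{R'^N-s^N}{Ns^{N-1}}\Big)ds$$
is nonnegative in $\Omega$, vanishes at $x_0$, and solves the equation with right-hand side $\|f\|_\infty$. So $|u|\le U$, and $|p|\le C\|f\|_\infty$ on $\partial\Omega$.

Let $e$ be a unit vector and $k\ge k_0=\max(2\bar r,\max_{\partial\Omega}|p|)$. On $\{p\cdot e>k\}$ we have $A\ge I$. Testing (2.6) with $(p\cdot e-k)_+$ gives
$$\|\nabla(p\cdot e-k)_+\|^2\le\|f\|_\infty^2\,|\{p\cdot e>k\}|.$$
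Stampacchia's lemma yields $p\cdot e\le k_0+C\|f\|_\infty$. ∎

Until the end of Section 4 we consider a sequence of the following kind.

**(S)** *The $\gamma_n$ are smooth laws with contrasts $\varepsilon_n\to0$ and thresholds $\bar r_n\to\bar r\in[0,\infty)$. The $f_n\in C_c^\infty(\Omega)$ are bounded in $W^{1,\infty}$ and converge uniformly to $f_0$.*

We put $u_n=T_{\gamma_n}f_n$, and often omit the index $n$. By Lemma 3.1, $p$ is uniformly bounded, so $\sigma-p\to0$ uniformly. Since $-\Delta u=f+\operatorname{div}(\sigma-p)$, we have $u_n\to u_0$ in $H^1_0$, and hence uniformly. Set
$$t=\bar r^2,\qquad\Gamma=\{x\in\overline\Omega:g(x)=t\}.$$

**Proposition 3.2.** *Under (S), $\nabla u_n\to p_0$ uniformly on $\overline\Omega$, and $Z_j\to\partial_jp_0$ strongly in $L^2(\Omega)$. In particular $A\to I$ uniformly on compact subsets of $\overline\Omega\setminus\Gamma$.*

We first prove two weighted inequalities, in the spirit of Damascelli and Sciunzi [14].

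**Lemma 3.3.** *Under (S), for all $w\in H^1_0(\Omega)$ and $\delta>0$,*
$$\int_\Omega w^2Z^2\le C\,\mathcal N(w)^2,\qquad\int_{\{|p|<\delta\}}w^2Z^2\le C\delta\,\mathcal N(w)^2 .$$

**Proof.** For a smooth convex function $\Phi$, (2.6) gives
$$-\operatorname{div}\big(A\nabla[\Phi(p)]\big)+\sum_{j,k}\Phi_{jk}(p)\,Z_j\cdot Z_k=D\Phi(p)\cdot\nabla f. \tag{3.1}$$
Multiplying by $w^2$ and integrating, we find
$$\int_\Omega w^2\sum_{j,k}\Phi_{jk}(p)Z_j\cdot Z_k\le\|D\Phi(p)\|_\infty\big(C\|w\|^2+2\|wZ\|\,\mathcal N(w)\big).$$
The choice $\Phi(\xi)=|\xi|^2/2$ gives the first inequality. For the second, take $\Phi(\xi)=\delta\sqrt{\delta^2+|\xi|^2}$. It satisfies $|D\Phi|\le\delta$ everywhere and $D^2\Phi\ge2^{-3/2}I$ for $|\xi|<\delta$. ∎

**Proof of Proposition 3.2.**

**Step 1: convergence on the boundary.** Fix $R$ so small that, for every $x_0\in\partial\Omega$, the closed balls of radius $R$ centred at $x_\pm=x_0\pm R\nu(x_0)$ meet $\partial\Omega$ only at $x_0$. Let $d=\operatorname{dist}(\cdot,\partial\Omega)$ and $d_\pm=\pm(|x-x_\pm|-R)$. Then $d_-\le d\le d_+$ in $\Omega$.

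Put $q=|p_0(x_0)|$ and take $0<\delta<\frac18\min_{\partial\Omega}|p_0|$. Define $U_\pm=\phi_\pm(d_\pm)$ by
$$\phi_\pm(0)=0,\qquad\gamma_n(\phi_\pm'(s))=q\pm(4\delta-Ls).$$
In $B_\rho(x_0)$, with $\rho\le\min(\delta/L,R/2)$, we have $-\operatorname{div}\sigma_{\gamma_n}(\nabla U_\pm)=\pm L+O(1)$. For a large fixed $L$, $U_+$ is thus a supersolution and $U_-$ a subsolution.

Reduce $\rho$ so that $|u_0-qd|\le\delta d$ in $\Omega\cap B_\rho(x_0)$. For large $n$ we have $\phi_+'\ge q+2\delta$ and $\delta\le\phi_-'\le q-2\delta$. Hence
$$U_+-u_0\ge\delta d_+,\qquad u_0-U_-\ge\delta\max(d,-d_-).$$
Both right-hand sides are nonnegative. On $\overline\Omega\cap\partial B_\rho(x_0)$ they have a positive lower bound independent of $x_0$. Since $u_n\to u_0$ uniformly, comparison gives $U_-\le u_n\le U_+$ in $\Omega\cap B_\rho(x_0)$ for large $n$. Thus $|p-p_0|\le5\delta$ on $\partial\Omega$.

**Step 2: a suitable gauge.** We use De Giorgi's method, as is done for very degenerate equations in [8]. The truncation has to be adapted in order to reach inside the degenerate set.

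Fix $x_0\in\overline\Omega$ and $\xi_0=p_0(x_0)$. If $|\xi_0|\ne\bar r$ or $\bar r=0$, let $h(\xi)=|\xi-\xi_0|$. Otherwise choose axes with $\xi_0=\bar re_1$, write $\xi=(\xi_1,\xi')$, and let
$$h(\xi)=\max\Big(\frac{|\xi'|}{\xi_1},\Big|\frac{\xi_1}{\bar r}-1\Big|\Big)\ \text{ if }\xi_1>0,\qquad h(\xi)=+\infty\ \text{ otherwise}.$$
Fix a small $\delta>0$. For $k\le2\delta$ the sets $K_k=\{h\le k\}$ are convex, with diameter $O(\delta)$. The function $\min(h,2\delta)$ is Lipschitz. Put $h_n=\min(h(p),2\delta)$. We claim that, for large $n$,
$$|\nabla h_n|\le CZ\quad\text{a.e. on }\{h_n>\delta\}. \tag{3.2}$$

Only the set $\{\delta<h(p)<2\delta\}$ matters. For the first choice of $h$, $|p|$ stays away from $\bar r$ on this set, so $A\ge I$ and $|Dp|\le Z$. The same holds for the second choice wherever the second entry realizes the maximum. Indeed, there $|p|\ge(1+\delta)\bar r$ or $|p|\le(1-\delta)\sqrt{1+4\delta^2}\,\bar r$. At the remaining points $h_n=|\sigma'|/\sigma_1$, so $|\nabla h_n|\le C|D\sigma|\le CZ$. This proves (3.2).

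**Step 3: iteration.** Choose $\rho$ such that $h(p_0)\le\delta/2$ on $\overline\Omega\cap B_{2\rho}(x_0)$. For $k\in[\delta,2\delta)$ let $\ell=\operatorname{dist}(p,K_k)$. By Step 1, $\ell=0$ on $\partial\Omega\cap B_{2\rho}(x_0)$ for large $n$. Applying (3.1) to mollifications of $\operatorname{dist}(\cdot,K_k)$ gives $-\operatorname{div}(A\nabla\ell)\le|\nabla f|$. We test this with $\eta^2\ell$, where $\eta\in C_c^\infty(B_{2\rho}(x_0))$, and obtain
$$\mathcal N(\eta\ell)^2\le C\|\eta\|_{C^1}^2\,|\{h_n>k\}\cap\operatorname{supp}\eta|.$$
Since $(h_n-k)_+\le C\ell$, estimate (3.2) and Lemma 3.3 with $w=\eta\ell$ give
$$\big\|\nabla\big(\eta\,(h_n-k)_+^2\big)\big\|^2\le C\|\eta\|_{C^1}^2\,|\{h_n>k\}\cap\operatorname{supp}\eta| .$$

Let $b_i$ be the measure of $\{h_n>(2-2^{-i})\delta\}\cap B_{(1+2^{-i})\rho}(x_0)$. Sobolev's inequality with an exponent $s>2$ yields $b_{i+1}\le C^{i+1}b_i^{s/2}$, with $C$ independent of $n$. Since $p\to p_0$ in $L^2$, $b_0$ tends to $0$ as $n\to\infty$. For large $n$ we therefore have $b_i\to0$, so $p$ takes its values in $K_{2\delta}$ on $\Omega\cap B_\rho(x_0)$. So does $p_0$. A finite covering gives the uniform convergence.

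**Step 4: second derivatives.** On $\partial\Omega$, both $p$ and $\sigma$ are normal, and $0=\operatorname{div}\sigma=\nu\cdot\partial_\nu\sigma+H\sigma\cdot\nu$. Integrating by parts,
$$\int_\Omega Z^2=\sum_j\int_\Omega\partial_j\sigma\cdot\nabla p_j=\int_\Omega\nabla f\cdot p-\int_{\partial\Omega}H\,\sigma\cdot p .$$
The same identity holds for $u_0$ with $\sigma=p=p_0$, so $\|Z\|\to\|D^2u_0\|$. Moreover $A\to I$ boundedly almost everywhere, and $A^{1/2}Z_j=\partial_j\sigma\rightharpoonup\partial_jp_0$. Hence $Z_j\rightharpoonup\partial_jp_0$, and the convergence is strong. ∎

## 4 Convergence of the linearized operator

In this section and the next, $\Omega$ is neither a ball nor a shell. Let $G_n$ be the inverse of $-\operatorname{div}(A\nabla\cdot)$ with Dirichlet conditions.

**Proposition 4.1.** *Under (S), $G_n\to G$ in the operator norm of $L^2(\Omega)$.*

A sequence with bounded energy might concentrate on $\Gamma$, or develop a jump across it. The next lemma excludes both. It uses the fields
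$$Y_{ij}=(\partial_iu_0)\,e_j-(\partial_ju_0)\,e_i,$$
which are divergence free and span $p_0^\perp$ wherever $p_0\ne0$. Let $\mathcal D_t$ be the countable family formed by $g-t$, $p_0\cdot\nabla g$, and all their iterated derivatives along the $Y_{ij}$. In the Appendix we prove the following two facts for $t>0$.

- The functions of $\mathcal D_t$ have no common zero in $\Omega$ (Lemma 7.1).
- The set $E_t=\{x\in\partial\Omega:g=t,\ \partial_\nu g=0\}$ has zero surface measure (Lemma 7.2).

**Lemma 4.2.** *Under (S), let $w_n\in H^1_0(\Omega)$ satisfy $\mathcal N(w_n)\le1$. Along a subsequence, $w_n\to w$ strongly in $L^2$, where $w\in H^1_0(\Omega)$, and $A^{1/2}\nabla w_n\rightharpoonup\nabla w$ in $L^2$.*

**Proof.** By density we may take $w_n\in C_c^\infty(\Omega)$. Along a subsequence, $w_n\rightharpoonup w$ and $A^{1/2}\nabla w_n\rightharpoonup\tau$ in $L^2$, and $w_n^2\,dx\rightharpoonup\mathfrak m$ as measures on $\overline\Omega$. Away from $\Gamma$ the sequence is bounded in $H^1$. Strong convergence will therefore follow from $\mathfrak m(\Gamma)=0$.

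**Step 1: no concentration when $t=0$.** We have $f^2=(\operatorname{div}\sigma)^2\le2NZ^2$. Lemma 3.3 and Proposition 3.2 give $\int_\Gamma f_0^2\,d\mathfrak m\le C\delta$ for every $\delta>0$. Here $\Gamma\subset\Omega$, where $f_0>0$. So $\mathfrak m(\Gamma)=0$.

**Step 2: an inequality for $\mathfrak m$ when $t>0$.** Consider the energy-momentum tensor
$$S=V(|p|)\,I-(\sigma\cdot p)(I-\Pi),\qquad V(r)=\int_{\bar r_n}^rs\,\gamma_n'(s)\,ds .$$
Since $(\sigma\cdot p)\Pi=\sigma\otimes p$ and $(r\gamma-V)'=\gamma$, we have $\operatorname{div}S=-fp$. By Proposition 3.2, $S$ converges uniformly to
$$S_0=p_0\otimes p_0-\tfrac12(g+t)I,\qquad\text{which satisfies }\operatorname{div}S_0=-f_0p_0 .$$

The matrix $A^{-1/2}S$ also converges uniformly to $S_0$. The only term in doubt is $\gamma'(r)^{-1/2}V(r)$, for $r=|p|$ with $|r-\bar r_n|\le\varepsilon_n\bar r_n$. The monotonicity of $\gamma'$ gives $|V(r)|\le\frac12\gamma'(r)|r^2-\bar r_n^2|$, so this term is $O(\varepsilon_n)$.

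For a field $X$ smooth on $\overline\Omega$, we test $\operatorname{div}S=-fp$ with $w_n^2X$:
$$\Big|\int_\Omega w_n^2\,(S:DX-fp\cdot X)\Big|=2\Big|\int_\Omega w_n\nabla w_n\cdot SX\Big|\le2\|w_nA^{-1/2}SX\| .$$
In the limit, with $F=S_0X$,
$$\Big|\int\operatorname{div}F\,d\mathfrak m\Big|\le2\Big(\int|F|^2d\mathfrak m\Big)^{1/2}. \tag{4.1}$$
Now $S_0Y_{ij}=-\frac12(g+t)Y_{ij}$ and $S_0p_0=\frac12(g-t)p_0$. So (4.1) holds whenever $F$ is a smooth multiple of some $Y_{ij}$, or of $(g-t)p_0$.

**Step 3: no concentration when $t>0$.** Let $(\phi,Y)$ be either $(g-t,p_0)$, or $(\phi,Y_{ij})$ with $\phi$ any smooth function. Fix $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(0)=1$, and take
$$F=\zeta(\phi/\delta)\,\phi\,(Y\cdot\nabla\phi)\,Y .$$
As $\delta\to0$, $F\to0$ uniformly, while $\operatorname{div}F$ tends boundedly and pointwise to $(Y\cdot\nabla\phi)^2\chi_{\{\phi=0\}}$. By (4.1), $Y\cdot\nabla\phi=0$ holds $\mathfrak m$-a.e. on $\{\phi=0\}$.

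By induction, all the functions of $\mathcal D_t$ vanish $\mathfrak m$-a.e. on $\Gamma$. By Lemma 7.1, the restriction of $\mathfrak m$ to $\Gamma$ is carried by $\partial\Omega$, and hence by $E_t$.

Next take $F=\zeta(u_0/\delta)\,\eta\,Y_{ij}$ with $\eta$ smooth, and let $\delta\to0$. This gives
$$\Big|\int_{\partial\Omega}Y_{ij}\cdot\nabla\eta\,d\mathfrak m\Big|\le C\max_{\partial\Omega}|\eta| .$$
The $Y_{ij}$ span the tangent spaces of $\partial\Omega$. In local charts, the first derivatives of $\mathfrak m|_{\partial\Omega}$ are therefore measures, so $\mathfrak m|_{\partial\Omega}$ has a $BV$ density. By Lemma 7.2, $\mathfrak m(E_t)=0$.

In all cases, then, $w_n\to w$ in $L^2$.

**Step 4: directions in which $w$ is differentiable.** For a field $F$ smooth on $\overline\Omega$, set
$$\Xi(F)=\int_\Omega w\operatorname{div}F+\tau\cdot F .$$
Since $A\to I$ away from $\Gamma$, $\Xi(F)=0$ if $F$ vanishes near $\Gamma$. We claim that, for every $\eta\in C^\infty(\overline\Omega)$,
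$$\Xi(\eta Y)=0\qquad\text{if $Y$ is one of the fields }Y_{ij},\ \partial_jp_0,\ \nabla g. \tag{4.2}$$

The field $Y^n=p_ie_j-p_je_i$ is divergence free, so
$$\int_\Omega w_nY^n\cdot\nabla\eta+\eta\,A^{-1/2}Y^n\cdot A^{1/2}\nabla w_n=0 .$$
It is orthogonal to $p$, so $A^{-1/2}Y^n\to Y_{ij}$ uniformly. This gives (4.2) for $Y_{ij}$. Testing (2.6) with $\eta w_n$ gives
$$\int_\Omega w_n(\partial_j\sigma\cdot\nabla\eta-\eta\,\partial_jf)+\eta\,Z_j\cdot A^{1/2}\nabla w_n=0 .$$
Since $w_n$ and $Z_j$ converge strongly, we get (4.2) for $\partial_jp_0$. Finally, $\nabla g=2\sum_j(\partial_ju_0)\,\partial_jp_0$.

**Step 5: no jump.** Let $K\subset\Gamma\cap\Omega$ be the support of the distribution $\tau-\nabla w$ in $\Omega$. We first show that if a smooth $\phi$ vanishes on $K$ and $Y$ is as in (4.2), then $Y\cdot\nabla\phi$ vanishes on $K$.

Suppose that $Y\cdot\nabla\phi(x)\ne0$ at some $x\in K$. Near $x$, the set $K$ lies in the smooth hypersurface $\{\phi=0\}$, which is transversal to $Y$. On either side of it, $w$ is $H^1$ with gradient $\tau$. By (4.2) the two traces agree. So $x\notin K$, a contradiction.

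If $t>0$, the choice $(\phi,Y)=(g-t,\nabla g)$ gives $\nabla g=0$ on $K$. By induction, all the functions of $\mathcal D_t$ vanish on $K$, so $K=\emptyset$. If $t=0$, the choices $(\partial_ju_0,\partial_jp_0)$ give $D^2u_0=0$ on $K$. Since $\Delta u_0<0$ in $\Omega$, again $K=\emptyset$.

Thus $w\in H^1(\Omega)$, $\nabla w=\tau$, and $\Xi(F)=\int_{\partial\Omega}w\,F\cdot\nu$. The trace of $w$ vanishes outside $\Gamma$. By (4.2) it also vanishes where $\partial_\nu g\ne0$. By Lemma 7.2, $w\in H^1_0(\Omega)$. ∎

**Proof of Proposition 4.1.** We have $\|w\|^2\le C\int A\nabla w\cdot\nabla w$ on $H_0^1$, uniformly in $n$. Otherwise Lemma 4.2 would produce a nonzero $w\in H^1_0$ with $\nabla w=0$.

Let $\|h_n\|\le1$, and pass to a subsequence with $h_n\rightharpoonup h$. Then $w_n=G_nh_n$ has $\mathcal N(w_n)\le C$. By Lemma 4.2, along a further subsequence, $w_n\to w\in H^1_0$ in $L^2$ and $A\nabla w_n\rightharpoonup\nabla w$. Hence $w=Gh$. As $G$ is compact, $\|G_nh_n-Gh_n\|\to0$. This applies to every subsequence and every choice of $h_n$, which proves the claim. ∎

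## 5 Uniqueness of the stationary design

Let $\mathcal F(M,\delta)=\{f\in H^1_0(\Omega):\|\nabla f\|_\infty\le M,\ \|f-f_0\|<\delta\}$. This set is convex.

**Lemma 5.1.** *Given $M,\eta>0$, there is $\delta>0$ such that, for every smooth law with $\varepsilon\le\delta$ and $\bar r\le M$,*
$$\|T_\gamma f-T_\gamma\tilde f-G(f-\tilde f)\|\le\eta\|f-\tilde f\|\qquad\text{for all }f,\tilde f\in\mathcal F(M,\delta).$$

**Proof.** By the implicit function theorem in Hölder spaces, $T_\gamma$ is $C^1$ along segments of $C_c^\infty(\Omega)$. Its derivative is the inverse of $-\operatorname{div}(A\nabla\cdot)$. For small $\delta$, this derivative is within $\eta$ of $G$ at every point of $\mathcal F(M,\delta)\cap C_c^\infty(\Omega)$. Otherwise we could extract a sequence (S) contradicting Proposition 4.1.

Integrating along a segment proves the inequality for data in $C_c^\infty(\Omega)$. A general $f$ is approximated within $\mathcal F(M,\delta)$ by mollifications of $\operatorname{sign}(f)(|f|-s)_+$, as $s\to0$. ∎

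**Proof of Theorem 2.1.** In Steps 1 to 3 we show that, for small $\varepsilon$, each $\mu\ge0$ is the multiplier of at most one $\theta\in\mathcal U$, whatever its volume. Let $\theta$ satisfy (2.3), and put $f=\lambda u$.

**Step 1: extreme multipliers.** If $\mu=0$, then $\sigma=\nabla u$, so $u=u_0$ and $\theta=0$.

Let $\mu>0$ and $\Sigma=\sigma_{\gamma^\mu}$. This map is $\beta$-Lipschitz and is the gradient of a convex function. Hence
$$|\Sigma(\xi)-\Sigma(\xi')|^2\le\beta\,(\Sigma(\xi)-\Sigma(\xi'))\cdot(\xi-\xi'). \tag{5.1}$$
By (2.1), $\|\nabla Gf\|_\infty<\mu_0$ for a constant $\mu_0(\Omega)$. If $\mu\ge\mu_0$, both $u$ and $Gf/\beta$ solve $-\operatorname{div}\Sigma(\nabla v)=f$. By (5.1) they have the same flux, so $|\sigma|<\mu$ and $\theta=1$. From now on, $0<\mu<\mu_0$.

**Step 2: removing the regularization.** We use Minty's argument. Let $T_\kappa$ be the solution map of the law (2.5). For $h\in C_c^\infty(\Omega)$, $|s|\le1$ and $v=T_\kappa(f+sh)$, relations (2.4) and (5.1) give
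$$s\int_\Omega h\,(v-u)\ge\beta^{-1}\|\Sigma(\nabla v)-\sigma\|^2-C_h\kappa. \tag{5.2}$$
With $s=0$, this shows that $\Sigma(\nabla T_\kappa f)\to\sigma$ as $\kappa\to0$. By Lemma 3.1, $|\nabla u|\le|\sigma|\le C(\Omega)$. So there is $M(\Omega)\ge\mu_0$ with $\|\nabla f\|_\infty\le M-1$.

Fix $\eta>0$, to be chosen below, and take $\delta$ from Lemma 5.1. For small $\varepsilon$ we have $f\in\mathcal F(M,\delta)$, by (2.1). For small $|s|$ we also have $f+sh\in\mathcal F(M,\delta)$, and then $\|v-T_\kappa f\|\le C_h|s|$.

By (5.2), every weak limit $\hat u$ of $T_\kappa f$ satisfies $s\int h(\hat u-u)\ge-C_hs^2$, for small $s$ of both signs. Hence $\hat u=u$, that is, $T_\kappa f\rightharpoonup u$ in $L^2$.

**Step 3: comparison of two solutions.** Let $\tilde\theta$ have the same multiplier, with eigenpair $(\tilde\lambda,\tilde u)$. Put $w=u-\tilde u$ and $d=\lambda-\tilde\lambda$. Letting $\kappa\to0$ in Lemma 5.1, we get
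$$\|w-G(\lambda w+d\tilde u)\|\le\eta\|\lambda w+d\tilde u\| .$$
By (2.1), this implies
$$\|(I-\lambda_0G)w-d\,u_0/\lambda_0\|\le C(\eta+\sqrt\varepsilon)(\|w\|+|d|).$$
The two terms on the left are orthogonal. The first has norm at least $(1-\lambda_0/\lambda^1)\|w^\perp\|$, where $w^\perp$ is the part of $w$ orthogonal to $u_0$. Since $w$ is orthogonal to $u+\tilde u$, we also have $|\int wu_0|\le C\sqrt\varepsilon\|w\|$. Altogether,
$$\|w\|+|d|\le C(\Omega)\,(\eta+\sqrt\varepsilon)(\|w\|+|d|).$$
We choose $\eta$ small, and then $\varepsilon_0$ small. Then $w=0$, and so $\theta=\tilde\theta$.

**Step 4: the volume constraint.** Let $\theta\in\mathcal U_m$ be stationary, with multiplier $\mu$. The functional
$$\vartheta\mapsto\lambda_\varepsilon(\vartheta)-c\mu^2\int_\Omega\vartheta$$
attains its minimum on $\mathcal U$. By (2.2), each of its minimizers satisfies (2.3) with this same $\mu$. So $\theta$ is its only minimizer. In particular, $\theta$ is the only minimizer of $\lambda_\varepsilon$ in $\mathcal U_m$.

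Since minimizers exist and are stationary, the first two assertions follow. We have also shown that at each $m$ the graph of $\Lambda_\varepsilon$ has a supporting line which touches it nowhere else. Hence $\Lambda_\varepsilon$ is strictly convex. ∎

## 6 The ball and the shell

By scaling, $\Omega$ is the unit ball or the shell $\{R<|x|<1\}$. For a radial design, $u$ is radial. Put $y=-a(\theta)u'$ and $z=y/r$. Then $|\sigma|=|y|$, and
$$(r^{N-1}y)'=\lambda r^{N-1}u,\qquad(r^{N+1}z')'=-\lambda(1-c\theta)\,r^{N+1}z. \tag{6.1}$$
The first equation shows that $|\sigma|\le C$. By (2.2), two radial designs therefore satisfy $|\lambda-\tilde\lambda|\le C\varepsilon\Delta$, where $\Delta=\int|\theta-\tilde\theta|\,dr$.

Condition (2.3) is unaffected by a common rescaling of $u$ and $\mu$, so we change the normalization. In the ball we impose $z(0)=1$, and then
$$z'(r)=-\lambda\int_0^r(s/r)^{N+1}(1-c\theta)z\,ds .$$
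In the shell we impose $y(R)=-1$, which fixes $z(R)$ and $z'(R)$. In both cases, Gronwall's lemma and (6.1) give
$$\|z-\tilde z\|_{C^1}\le C\varepsilon\Delta,\qquad\|z-z_0\|_{W^{2,\infty}}\le C\varepsilon, \tag{6.2}$$
where the index $0$ refers to $\theta=0$.

**Lemma 6.1.** *Let $J$ be an interval with $\inf_Jz_0>0$ and $\sup_J(\log y_0)''<0$. For small $\varepsilon$ and every radial design, $\log y$ is strictly concave on $J$. Let moreover $r_1<r_2$ and $\tilde r_1<\tilde r_2$ be points of $J$ with $r_i\le\tilde r_i$. If two radial designs satisfy $y(r_1)=y(r_2)$ and $\tilde y(\tilde r_1)\le\tilde y(\tilde r_2)$, then*
$$(\tilde r_1-r_1)+(\tilde r_2-r_2)\le C\varepsilon\Delta .$$

**Proof.** By (6.2), $(\log y)''\le-k<0$ and $|(\log y)'-(\log\tilde y)'|\le C\varepsilon\Delta$ on $J$. The mean of $(\log y)'$ over $(r_1,r_2)$ is zero. Its mean over $(\tilde r_1,\tilde r_2)$ is therefore at most $-\frac k2(\tilde r_1-r_1+\tilde r_2-r_2)$. The mean of $(\log\tilde y)'$ over that interval is nonnegative, and the estimate follows. ∎

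### 6.1 The ball

**Proof of Theorem 2.2 (i).**

**Step 1: radial stationary designs.** The product formula for Bessel functions gives $z_0=\prod_i(1-\lambda_0r^2/j_{N/2,i}^2)$, and $\sqrt{\lambda_0}=j_{N/2-1,1}<j_{N/2,1}$. So $z_0>0$ on $[0,1]$ and $(\log y_0)''\le-1$. Lemma 6.1 thus applies with $J=(0,1]$.

In a radial stationary design, the poor conductor therefore fills an interval $(r_1,r_2)$ with $0<r_1<r_2\le1$, and there is no mixing. We have $y(r_1)\le y(r_2)$, with equality if $r_2<1$.

Two distinct such designs with the same volume can be labelled so that $r_1<\tilde r_1$ and $r_2<\tilde r_2$. Lemma 6.1 then gives $\Delta\le C\varepsilon\Delta$, which is impossible for small $\varepsilon$. So $\mathcal U_m$ contains at most one radial stationary design.

**Step 2: every minimizer is radial.** Let $\theta$ be a minimizer with state $u$, $\|u\|=1$, and let $u^*$ be the Schwarz symmetrization of $u$. Set
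$$W_\mu(r)=\min_{0\le s\le1}\big(a(s)r^2-c\mu^2s\big).$$
This function is convex and increasing, with $W_\mu'=2\gamma^\mu$.

There are $\mu\ge0$ and a radial $\theta^*\in\mathcal U_m$ such that $s=\theta^*(x)$ realizes this minimum for $r=|\nabla u^*(x)|$. Indeed, for $\mu>0$ the minimizing $s$ is unique and continuous in $\mu$. Its integral goes from $|\{\nabla u^*=0\}|$ to $|\Omega|$ as $\mu$ increases. Any smaller volume is reached with $\mu=0$.

By the Pólya–Szegő inequality,
$$\int_\Omega a(\theta^*)|\nabla u^*|^2=\int_\Omega W_\mu(|\nabla u^*|)+c\mu^2m\le\int_\Omega W_\mu(|\nabla u|)+c\mu^2m\le\int_\Omega a(\theta)|\nabla u|^2. \tag{6.3}$$
So equality holds throughout, and $\theta^*$ is a minimizer with state $u^*$. By Step 1, $\theta^*$ is a characteristic function and $\nabla u^*\ne0$ a.e. Hence $\mu>0$, and $|\nabla u^*|\notin(\mu/\beta,\mu)$ a.e.

Let $D(k)=\int_\Omega(|\nabla u|-k)_+-(|\nabla u^*|-k)_+$. By Pólya–Szegő again, $D\ge0$. Equality in (6.3) reads $\int_0^\infty W_\mu''D\,dk=0$, so $D=0$ outside $(\mu/\beta,\mu)$. On that interval the term containing $u^*$ is affine in $k$, so $D$ is convex there. Thus $D\equiv0$, and $\|\nabla u\|=\|\nabla u^*\|$.

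By the theorem of Brothers and Ziemer [3], this equality and $\nabla u^*\ne0$ a.e. imply that $u$ is a translate of $u^*$. So $u=u^*$. Equality in the last step of (6.3) then gives $\theta=\theta^*$. ∎

### 6.2 The shell

As $m$ decreases, a second layer of poor conductor appears in the best radial design. We show that this layer is unstable while it is thin. The mechanism is related to the symmetry breaking of insulating layers found by Bucur, Buttazzo and Nitsch [4]; see also [13]. For composite membranes, symmetry breaking in thin annuli goes back to [7].

**Proof of Theorem 2.2 (ii).**

**Step 1: the shape of $y_0$.** By (6.1), $y_0$ has a single zero $\hat r$, is negative before it, and satisfies $y_0'>0$ on $[R,\hat r]$. Also $y_0'(1)=-(N-1)y_0(1)<0$, and
$$(r^{N-1}y_0')'=r^{N-1}\big((N-1)r^{-2}-\lambda_0\big)y_0. \tag{6.4}$$
So on $(\hat r,1)$ the function $r^{N-1}y_0'$ starts positive, may first increase, and then decreases. It vanishes exactly once, at a point $r_*$ where $y_0''<0$. Put $\mu_*=y_0(r_*)$.

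The function $y_0^2+\lambda_0u_0^2$ has derivative $-2(N-1)y_0^2/r$, so $|y_0(R)|>\mu_*$. Let $r_0\in(R,\hat r)$ be the point where $|y_0|=\mu_*$.

Consider the quadratic form
$$q(\psi)=\int_{r_0}^{r_*}\Big(\psi'^2+\frac{N-1}{r^2}\psi^2-\lambda_0\psi^2\Big)r^{N-1}dr .$$
Take $\zeta\in C_c^\infty(r_0,r_*)$ with $\zeta(\hat r)=1$. By (6.4),
$$q\big((y_0)_++h\zeta\big)=-2h\,\hat r^{N-1}y_0'(\hat r)+O(h^2).$$
A small $h>0$ gives a Lipschitz function $\psi$ with $q(\psi)<0$. It vanishes near $[R,r_0]$, and is smooth and positive near $r_*$. We fix this $\psi$.

**Step 2: the second layer appears continuously.** Choose $J=[r_*-\delta,r_*+\delta]$ to which Lemma 6.1 applies. Define $\mu^0(m)$ by $|\{x:|y_0|<\mu^0(m)\}|=m$. Choose $m_-<m_+$ such that
$$y_0(r_*\pm\delta)<\mu^0(m_-)<\mu_*<\mu^0(m_+)<|y_0(R)| .$$

Let $m\in[m_-,m_+]$. A minimizer among the radial elements of $\mathcal U_m$ exists, and it is stationary because $|\sigma|$ is radial. By (6.2), the multiplier of any radial stationary design tends to $\mu^0(m)$ as $\varepsilon\to0$, uniformly in $m$.

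For small $\varepsilon$, the poor conductor of such a design therefore fills $(R,s)\cup I$, with no mixing. Here $s<\hat r$, $y(s)=-\mu$, and $I=\{y>\mu\}$ is an interval interior to $J$. This interval is empty for $m=m_+$ and nonempty for $m=m_-$.

Take two such designs, with volumes $m,\tilde m$ and with $s\le\tilde s$. Put $E=\varepsilon\Delta+|m-\tilde m|$. By (6.2),
$$(\tilde y-\tilde\mu)-(y-\mu)\ge C^{-1}(\tilde s-s)-C\varepsilon\Delta\quad\text{on }J .$$
So either $\tilde s-s\le C\varepsilon\Delta$ or $I\subset\tilde I$. In the second case $\tilde s-s\le C|m-\tilde m|$. In both cases $\tilde s-s\le CE$, and the volumes of the layers $I$ and $\tilde I$ differ by at most $CE$.

If $I$ and $\tilde I$ are nested, it follows that $|I\triangle\tilde I|\le CE$. If they are not, Lemma 6.1 gives the same bound. Hence $\Delta\le CE$, and so $\Delta\le C|m-\tilde m|$ for small $\varepsilon$.

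The radial stationary design is thus unique and depends continuously on $m$. Consequently there is an open interval of volumes for which $I=(r_1,r_2)$ with $0<r_2-r_1<\varepsilon^2$. Fix such an $m$. Since $y'$ vanishes somewhere in $I$, we have, uniformly in this choice,
$$|y'(r_1)|\le C\varepsilon^2,\qquad r_1\to r_*,\quad\mu\to\mu_*,\quad s\to r_0\quad\text{as }\varepsilon\to0. \tag{6.5}$$
It remains to show that this design is not a minimizer.

**Step 3: moving the interface $r_1$.** Let $u_-$ equal $u$ on $[R,r_1]$, continued slightly beyond $r_1$ as a solution with conductivity $\beta$. Let $u_+$ equal $u$ on $[r_1,1]$, continued slightly before $r_1$ with conductivity $1$. Denote their fluxes by $y_\pm$. At $r_1$ we have $u_+=u_-$, $y_\pm=\mu$ and $u_+'-u_-'=-c\mu$.

For $\xi$ near $r_1$, let $\theta_\xi$ be the design in which the interface $r_1$ is moved to $\xi$. Set
$$\tau(\xi)=\frac{u_+(\xi)-u_-(\xi)}{\psi(\xi)},\qquad U_\xi=\begin{cases}u_-+\tau(\xi)\psi&\text{on }[R,\xi],\\ u_+&\text{on }[\xi,1].\end{cases}$$
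The function $U_\xi$ is continuous, and $\tau'(r_1)=-c\mu/\psi(r_1)$. Integrating the cross term by parts,
$$\int_R^1\big(a(\theta_\xi)U_\xi'^2-\lambda U_\xi^2\big)r^{N-1}dr=K(\xi)+\tau(\xi)^2\int_R^\xi(\beta\psi'^2-\lambda\psi^2)\,r^{N-1}dr,$$
where
$$K(\xi)=\int_{r_1}^\xi\big[(1-c)y_-^2-y_+^2+\lambda(u_+^2-u_-^2)\big]r^{N-1}dr-2\xi^{N-1}\big[y_-(u_+-u_-)\big](\xi).$$
By (6.1), $K'(\xi)=\xi^{N-1}\big[c\,y_-^2-(y_+-y_-)^2+\lambda(u_+-u_-)^2\big]$. Therefore
$$K(\xi)=\frac{c\mu^2}N(\xi^N-r_1^N)+c\mu\,y'(r_1)\,r_1^{N-1}(\xi-r_1)^2+O(|\xi-r_1|^3). \tag{6.6}$$

**Step 4: a better design.** For $\omega\in\mathbb S^{N-1}$ and small $h$, define $\xi(\omega)$ by $\xi(\omega)^N=r_1^N+h\omega_1$. Put
$$\chi_B(r\omega)=\theta_{\xi(\omega)}(r),\qquad v(r\omega)=U_{\xi(\omega)}(r).$$
Then $|B|=m$ and $v\in H^1_0(\Omega)$.

The first term of (6.6) has zero mean over the sphere. The angular gradient of $v$ is $r^{-1}\psi\,\nabla_\omega[\tau(\xi(\omega))]$ for $r<\xi(\omega)$, and zero otherwise. Also $\int|\nabla_\omega\omega_1|^2=(N-1)\int\omega_1^2$. For fixed $\varepsilon$ and $m$, we obtain
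$$\int_\Omega(1+\varepsilon\chi_B)|\nabla v|^2-\lambda v^2=b\,q_\varepsilon h^2+O(|h|^3),$$
where $b>0$ and
$$q_\varepsilon=\frac{r_1^{N-1}y'(r_1)\psi(r_1)^2}{c\mu}+\int_R^{r_1}\Big(\beta\psi'^2+\beta\frac{N-1}{r^2}\psi^2-\lambda\psi^2\Big)r^{N-1}dr .$$
By (6.5), $q_\varepsilon\to q(\psi)<0$ as $\varepsilon\to0$. Taking $\varepsilon$ small and then $h$ small, we get $\lambda(B)<\lambda$.

So no minimizer is radial. The rotations of any minimizer form a continuum of minimizers. ∎

## 7 Appendix

**Lemma 7.1.** *Let $t>0$. If the functions of $\mathcal D_t$ have a common zero $x_0\in\Omega$, then $\Omega$ is a ball or a spherical shell.*

**Proof.** Let $\mathcal S$ be the component containing $x_0$ of the analytic hypersurface $\{u_0=u_0(x_0),\ p_0\ne0\}$. The $Y_{ij}$ span its tangent spaces. So the restrictions of $g-t$ and $p_0\cdot\nabla g$ to $\mathcal S$ vanish to infinite order at $x_0$, and by analyticity they vanish identically.

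Limit points of $\mathcal S$ lie in $\Omega$ and satisfy $g=t>0$. Hence $\mathcal S$ is compact. Its mean curvature
$$\operatorname{div}\frac{p_0}{|p_0|}=-\frac{\lambda_0u_0}{\sqrt g}-\frac{p_0\cdot\nabla g}{2g^{3/2}}$$
is constant. By Alexandrov's theorem [1], a compact connected embedded hypersurface of constant mean curvature is a sphere. We centre this sphere at the origin.

The functions $(x_i\partial_j-x_j\partial_i)u_0$ solve $-\Delta v=\lambda_0v$ and have zero Cauchy data on $\mathcal S$. They therefore vanish in $\Omega$. So $u_0$, extended by zero, is radial. The smooth connected set $\Omega=\{u_0>0\}$ is then a ball or a shell. ∎

**Lemma 7.2.** *Under (H), the set $E_t=\{x\in\partial\Omega:g=t,\ \partial_\nu g=0\}$ has zero surface measure for every $t$.*

**Proof.** On $\partial\Omega$ we have $0=\Delta u_0=\partial_{\nu\nu}u_0+H\partial_\nu u_0$, so $\partial_\nu g=-2Hg$. For $N\ge3$ the claim thus follows from (H).

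Let $N=2$, and suppose that $E_t$ has positive length. The gradient of $P=g+\lambda_0u_0^2$ vanishes at every accumulation point of $E_t$. In complex notation, with $u=u_0$ and $u_{z\bar z}=-\lambda_0u/4$,
$$P_z=4u_{zz}u_{\bar z}+\lambda_0uu_z,\qquad 4P_{z\bar z}=(4|u_{zz}|-\lambda_0u)(4|u_{zz}|+\lambda_0u).$$
The first formula gives $|P_z|\ge|u_z|\,\big|4|u_{zz}|-\lambda_0u\big|$. Since $u_z\ne0$ near $\partial\Omega$, we have $|\partial_{\bar z}P_z|\le C|P_z|$ there.

Take a small smooth simply connected domain $U\subset\Omega$ whose boundary contains a part of $E_t$ of positive length. By the similarity principle [19], $P_z=e^sF$ in $U$, with $s$ continuous on $\overline U$ and $F$ holomorphic. The function $F$ is continuous on $\overline U$ and vanishes on a subset of $\partial U$ of positive length. By the theorem of F. and M. Riesz, $F\equiv0$.

By analyticity, $P$ is constant in $\Omega$. Then $-2Hg=\partial_\nu P=0$ on all of $\partial\Omega$. This is impossible, since a closed curve cannot have zero curvature everywhere. ∎
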